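# Tracking over Dynamic Graphs with One Bit per Slot: The Price of a Known Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of agents tracks the minimizer of a sum of private, time-varying, smooth and strongly convex losses and a fixed regularizer known to all. Each agent broadcasts one bit per slot. The only restriction on time variation is a bound $C\ge1$ on the path length of the global minimizer. We determine the minimax cumulative tracking error over $T$ slots when $T/C$ is at least a fixed polynomial in the dimension $n$. The bounds are tight up to factors depending only on the number of agents, the connectivity period and the condition number.

Let $\Lambda=\ln(T/C)$. With shared randomness and losses fixed in advance, the error is $\Theta(C(n+\ln\Lambda))$ without a regularizer. It is $\Theta(C(s\ln(n\Lambda/s)+\Lambda))$ for an $\ell_1$ penalty whose weight is a small multiple of $s^{-1/2}$, and $\Theta(Csd\Lambda)$ for the corresponding group penalty with groups of size $d\ge2$. For deterministic algorithms the three rates are $\Theta(Cn\Lambda)$, $\Theta(Cs\Lambda)$ and $\Theta(Csd\Lambda)$. For other norms of small weight, as $T/C\to\infty$, the coefficient of $C\Lambda$ is dimension-free if the dual ball is a polytope, and is $\Omega(r)$ if its boundary has a smooth piece with $r$ nonzero principal curvatures. The upper bounds also hold for dynamic regret. The lower bounds concern tracking error only.

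**Index Terms:** Distributed optimization, communication complexity, online convex optimization, sparse signal recovery.

## I. Introduction

Sensor and robotic networks often maintain an estimate that depends on data scattered across their nodes and drifts as new data arrive. Their links are intermittent and carry finitely many bits per unit time. A more precise message therefore takes longer to deliver, and the target moves in the meantime.

Dixit, Bedi and Rajawat [1] model this task as tracking the minimizer of a composite loss over a dynamic graph. With one real vector exchanged per slot, they bound the tracking error, and through it the dynamic regret, by $O(\log T\,(1+C_T))$. Here $C_T$ is the path length of the minimizer. They suggest that the logarithm may come from distributed operation. Their model has two notable features. The local losses may change arbitrarily, provided the global minimizer moves slowly. The regularizer is known to everyone and has no effect on the rate.

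This work determines what is achievable in such a model when communication is counted in bits. The answer depends on the regularizer, even though nothing about the regularizer has to be communicated.

The bit complexity of static distributed optimization has been studied since [4]; see also [5]. A fixed number of bits per iteration can preserve linear convergence if the agents encode changes in their local gradients [6]. That device is unavailable here, because those changes need not be small. Sketches for the static lasso, with size logarithmic in the dimension, are studied in [9].

In the online setting, [2] obtains $O(1+C_T)$ regret using logarithmically many real-valued exchanges per round, and [3] treats sparse tracking with real-valued messages. Regret bounds with quantized or compressed messages appear in [7], [8]. The lower bounds of [8] concern a prescribed compression operator. To our knowledge, no earlier work gives matching path-length bounds over all encodings for the present problem.

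Our tools have the following origins.

- Encoding a sum by modular reduction goes back to Körner and Marton [10]. Lattice versions are used for mean estimation in [11].
- Randomized comparison of sums by bisection is due to Nisan [12] and Viola [13].
- The backtracking search is from [14], and its use with equality queries is from [15].
- The main lower bound combines information direct sums [16], [17] with a one-sided form of the discrepancy bound of Braverman and Weinstein [18].

The closest one-shot lower bounds are those for comparing integers [13], [18], for quadratic thresholds [19] and for gap-Hamming distance [20].

The contributions are the matching bounds of Table I and an asymptotic separation between polyhedral and curved norms. Sec. II states the problem, Sec. III the algorithm and Sec. IV the results. Sec. V applies them to sparse recovery, and Sec. VI concludes. Proofs are in the appendices.

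**Table I.** Minimax tracking error divided by $C$, up to constants, under the conditions of Theorem 1.

| Regularizer | Randomized | Deterministic |
|---|---|---|
| None | $n+\ln\Lambda$ | $n\Lambda$ |
| $\ell_1$ penalty | $s\ln(n\Lambda/s)+\Lambda$ | $s\Lambda$ |
| Group penalty, $d\ge2$ | $sd\Lambda$ | $sd\Lambda$ |

*Notation:* The norm $\|\cdot\|$ is Euclidean, and superscripts index agents. Constants in $O,\Omega,\Theta$ depend only on the parameters $N,B,L$ defined below, unless a subscript allows more. For a signed measure $\nu$, we write $\hat\nu(\xi)=\int e^{-\mathrm i\langle\xi,z\rangle}\nu(dz)$, and $\|\nu\|_1$ is the total mass of $|\nu|$.

## II. Problem Formulation

There are $N\ge2$ numbered agents and a fixed sequence of directed graphs $\mathcal G_t$. In slot $t$, agent $i$ plays $x_t^i\in\mathbb R^n$, receives its private loss $f_t^i$, and broadcasts one bit to its out-neighbors. The target is

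$$
x_t^\star=\arg\min_x\ \ell_t(x),\qquad \ell_t=\frac1N\sum_{i=1}^Nf_t^i+g .
$$

With $x_0^\star=0$, the tracking error and the path length are

$$
\mathrm{Err}_T=\frac1N\sum_{t=1}^T\sum_{i=1}^N\|x_t^i-x_t^\star\|,
\qquad
C_T=\sum_{t=1}^T\|x_t^\star-x_{t-1}^\star\| .
$$

Dynamic regret is defined like $\mathrm{Err}_T$, with $\ell_t(x_t^i)-\ell_t(x_t^\star)$ in place of the distance.

Agents may use any measurable rules and unlimited memory. In a randomized algorithm they share a random seed that is independent of the losses. For a budget $C$, define

$$
\mathsf E^{\rm r}(g)=\inf_{\text{algorithms}}\ \sup_{\text{losses with }C_T\le C}\mathbb E\,\mathrm{Err}_T .
$$

Let $\mathsf E^{\rm d}(g)$ be the same quantity for deterministic algorithms. Throughout,

$$
\epsilon=C/T,\qquad \Lambda=\ln(1/\epsilon).
$$

Our algorithms do not need to know the graphs. Our lower bounds hold for every graph sequence, even if it is known.

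The main example splits the coordinates into $m$ groups $x_{[j]}$ of size $d$, so that $n=md$, and takes

$$
g(x)=\sigma\sum_{j=1}^m\|x_{[j]}\|,\qquad
\frac1{20\sqrt m}\le\sigma\le\frac1{20},\qquad
s=\lfloor(20\sigma)^{-2}\rfloor. \tag{1}
$$

Thus $1\le s\le m$. The case $d=1$ is the $\ell_1$ penalty.

## III. Proposed Distributed Algorithm

### A. Motivation

Let $\mathrm{prox}^\alpha_g(z)=\arg\min_u\{g(u)+\|u-z\|^2/(2\alpha)\}$. From a common point $x$, the exact proximal gradient step is

$$
a^i=x-\alpha\nabla f_t^i(x),\qquad
\bar a=\frac1N\sum_ia^i,\qquad
y=\mathrm{prox}^\alpha_g(\bar a). \tag{2}
$$

For contraction, the agents only need $y-x$ to constant relative accuracy.

When $g=0$, this displacement is a small sum of large private terms. Once its scale is known, it can be recovered from the terms modulo that scale.

A norm creates a dead zone: $y=0$ for every $\bar a$ in $\alpha\mathcal D$, where $\mathcal D=\partial g(0)$ is the dual ball. Now $\bar a$ can move freely while the target stays still, and the agents must detect small excursions from the zone. The cost of doing so depends on the shape of its boundary.

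### B. The Tracking Algorithm

Let $L$ be the condition number and $B$ the connectivity period (see Sec. IV-B). Set

$$
\alpha=L^{-2},\qquad \rho=\sqrt{1-L^{-2}},\qquad \theta=(1-\rho)/4 .
$$

An agent can *publish* a bit in $NB$ slots. It repeats the bit, and each other agent sends 1 once it has heard a 1.

A *step protocol* starts from a common $x$ with $\|x\|\le1$ and private vectors with $\|a^i\|\le2$. By publishing bits, it produces a common $\hat y$ such that

$$
\mathbb E\|\hat y-y\|\le\theta\|y-x\|+5\epsilon . \tag{3}
$$

**Algorithm 1.** Take a step protocol using at most $K\ge1$ bits. Set $H=NBK$ and $\hat x_0=0$. For $k=0,1,\dots$:

1. Play $\hat x_k$ during the $H$ slots starting at $t_k=1+kH$.
2. Form the vectors $a^i$ in (2) from $\hat x_k$ and $f^i_{t_k}$.
3. Run the step protocol during these slots.
4. Project $\hat y$ onto the unit ball to obtain $\hat x_{k+1}$.

Sampling the losses once per epoch is taken from [1].

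### C. Step Protocols

Lemma 2 below provides a routine $\mathrm{Sum}(\vartheta,\eta,\delta)$. It estimates scalar sums with relative accuracy $\vartheta$, additive accuracy $\eta$ and failure probability $\delta$. Each protocol ends by projecting its output onto the ball of radius 2, which contains $y$.

*Screening.* For the penalty (1), each agent first publishes the set of groups with $\|a^i_{[j]}\|>\alpha\sigma$. Outside the union of these sets, $y_{[j]}=0$. The agents set $\hat y_{[j]}=0$ there and process only the remaining groups.

*Direct protocol.* Each agent publishes its coordinates to accuracy $\epsilon/\sqrt n$. All agents evaluate (2) on the published values.

*Modular protocol* ($g=0$). Set $\beta=\theta/14$ and $Q=\lceil5N/\beta^3\rceil$.

1. Draw a shared uniformly random orthogonal matrix $U$. Let $u^i=\sqrt n\,U(a^i-x)/N$ and $u=\sum_iu^i$.
2. Obtain an estimate $\hat u$ of the first coordinate $u_1$ from $\mathrm{Sum}(1/2,\epsilon,\beta)$. Put $\hat r=2(|\hat u|+\epsilon)$ and $h=\beta\hat r/N$.
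3. Each agent publishes $\lfloor u_j^i/h\rfloor \bmod Q$ for every $j$.
4. Let $\tilde S_j$ be an integer of least absolute value congruent to the sum of these residues. Output $\hat y=x+hU^\top\tilde S/\sqrt n$.

*Polyhedral protocol.* For the $\ell_1$ penalty,

$$
y_j-x_j=\operatorname{median}\{\bar a_j-\alpha\sigma-x_j,\ -x_j,\ \bar a_j+\alpha\sigma-x_j\}. \tag{4}
$$

More generally, if $\mathcal D$ is a polytope, the proximal map is continuous and affine on each of finitely many polyhedra. Every real function of this kind is a finite maximum of minima of affine functions [21]. Thus each $y_j-x_j$ is obtained by maxima and minima from affine functions of $\bar a$, each of which is a sum of private numbers. The agents estimate all these sums in one call to $\mathrm{Sum}(\theta,\epsilon/\sqrt n,\epsilon)$ and substitute the estimates.

## IV. Performance Analysis

### A. Preliminaries

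The lower bounds use a two-party problem. Alice holds $a$ and Bob holds $b$, with $\|a\|,\|b\|\le1/3$. After they exchange $K$ bits, Alice outputs an estimate $\hat p$, which may also depend on $a$, of

$$
p=\mathrm{prox}^1_g(a+b).
$$

A distribution of $(a,b)$ is *$K$-hard* if $\|p\|\le1/4$ always, $\mathbb E\|p\|\ge\epsilon^{3/4}$, and every deterministic $K$-bit protocol satisfies

$$
\mathbb E\|\hat p-p\|\ge\tfrac18\,\mathbb E\|p\|.
$$

A *$k$-bit test* is a deterministic $k$-bit protocol whose transcript determines a verdict, yes or no.

We use two standard facts. The inputs that produce a given transcript form a product set (the *rectangle property*). If $g$ is a norm, Moreau's decomposition gives $\|p\|=\operatorname{dist}(a+b,\mathcal D)$.

### B. Assumptions

**Assumption 1.** Each $f_t^i$ is 1-strongly convex and $L$-smooth on $\mathbb R^n$, and $\|\nabla f_t^i(0)\|\le1$.

The two unit constants are a choice of scale.

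**Assumption 2.** The regularizer $g$ is zero or a norm.

These assumptions give $\|x_t^\star\|\le1$. Indeed, write $f_t$ for the average loss. Optimality gives $\langle\nabla f_t(x_t^\star),x_t^\star\rangle\le0$, while strong convexity bounds this quantity below by $\|x_t^\star\|^2-\|x_t^\star\|$.

**Assumption 3.** For every $j\ge0$, the union of $\mathcal G_{jB+1},\dots,\mathcal G_{(j+1)B}$ is strongly connected.

**Assumption 4.** We have $C\ge1$ and $T/C\ge(2n)^{c_0}$, where $c_0$ is a sufficiently large absolute constant.

The last assumption makes $\epsilon$ smaller than any absolute constant needed below. It also ensures that $T\ge1/\epsilon$, $20n\le\epsilon^{-1/100}$ and $n\Lambda+1\le\epsilon^{-1/4}$. All four assumptions are in force from now on.

### C. Tracking Error Bounds

The first three lemmas give the upper bounds. They are proved in Appendix A.

**Lemma 1.** Algorithm 1 satisfies $\mathbb E\,\mathrm{Err}_T=O(KC_T+\epsilon T)$.

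**Lemma 2.** Let $0<\vartheta\le1/2$, $\eta>0$ and $0<\delta<1$. Suppose agent $i$ holds $v_1^i,\dots,v_M^i\in[-V,V]$, and let $v_j=\sum_iv_j^i$. There is a routine $\mathrm{Sum}(\vartheta,\eta,\delta)$ that publishes

$$
O_\vartheta\big(M\ln\ln(3+V/\eta)+\ln(1/\delta)\big)
$$

bits and returns estimates with two properties:

1. With probability at least $1-\delta$, $|\hat v_j-v_j|\le\vartheta|v_j|+\eta$ for all $j$.
2. In every execution, $|\hat v_j|\le3|v_j|+4\eta/\vartheta$ for all $j$.

**Lemma 3.** The protocols of Sec. III-C satisfy (3), with the following numbers of bits.

- The direct protocol uses $O(n\Lambda)$ in general, and $O(sd\Lambda)$ for (1).
- The modular protocol uses $O(n+\ln\Lambda)$.
- The polyhedral protocol uses $O(\Lambda)+O_g(\ln\Lambda)$ in general, and $O(s\ln(n\Lambda/s)+\Lambda)$ for (1) with $d=1$.

The next two lemmas give the lower bounds. They are proved in Appendices B and C.

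**Lemma 4.** If a $K$-hard distribution exists and $K+1\le\epsilon^{-1/4}$, then $\mathsf E^{\rm r}(g)=\Omega((K+1)C)$.

**Lemma 5.** Let $\nu_0,\nu_1$ be probability measures on a ball $\mathcal B\subset\mathbb R^d$ centered at the origin. Suppose that

$$
\nu_1-\nu_0=\zeta+\zeta',\qquad
\sup_\xi|\hat\zeta(\xi)|\le e^{-w},\qquad
\|\zeta'\|_1\le\tfrac1{10},\qquad w\ge20d. \tag{5}
$$

For $j=1,\dots,s$, independently draw $a_j$ uniformly from $\mathcal B$ and $z_j$ from $\nu_0$, and set $b_j=z_j-a_j$. Call the law of $(a,b)$ $P_0$. Define $P_1$ in the same way, except that one uniformly chosen $z_j$ is drawn from $\nu_1$. Then every test of at most $sw/20$ bits has

$$
P_0(\text{yes})+P_1(\text{no})\ge\tfrac12 .
$$

We place $\nu_0$ inside the dead zone and $\nu_1$ outside it. At a flat boundary this gives $w$ of order $\ln\Lambda$. At a spherical boundary, Fourier decay gives $w$ of order $d\Lambda$. The resulting theorems are proved in Appendix D.

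**Theorem 1.** Under Assumptions 1–4:

1. If $g=0$, then $\mathsf E^{\rm r}=\Theta(C(n+\ln\Lambda))$ and $\mathsf E^{\rm d}=\Theta(Cn\Lambda)$.
2. If $g$ is given by (1) with $d=1$, then $\mathsf E^{\rm r}=\Theta(C(s\ln(n\Lambda/s)+\Lambda))$ and $\mathsf E^{\rm d}=\Theta(Cs\Lambda)$.
3. If $g$ is given by (1) with $d\ge2$, then both quantities are $\Theta(Csd\Lambda)$.

The randomized lower bound in part 1 uses instances in which some agents know $x_t^\star$ outright. Without a regularizer, then, splitting the information among agents costs only a constant factor, however the local losses vary.

**Theorem 2.** Let Assumptions 1–4 hold, and let $g$ be a norm with $g(x)\le\|x\|/20$. There is a threshold $\Lambda_0$, depending on $g,N,B,L$, such that the following hold for $\Lambda\ge\Lambda_0$.

1. $\mathsf E^{\rm r}(g)$ is $\Omega(C\Lambda)$ and $O(Cn\Lambda)$.
2. If $\mathcal D$ is a polytope, then $\mathsf E^{\rm r}(g)=\Theta(C\Lambda)$.
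3. If the boundary of $\mathcal D$ is $C^\infty$ near a point where $r\ge1$ principal curvatures are nonzero, then $\mathsf E^{\rm r}(g)=\Omega(Cr\Lambda)$.

The implied constants do not depend on $n$ or $g$.

For example, take a small multiple of the $\ell_q$ norm with $n\ge2$. The asymptotic error is $\Theta(C\Lambda)$ for $q\in\{1,\infty\}$. It is $\Theta(Cn\Lambda)$ for every $1<q<\infty$, because the dual ball is then smooth and positively curved away from the coordinate hyperplanes.

**Corollary 1.** The upper bounds of Theorems 1 and 2 also hold for the expected dynamic regret of Algorithm 1.

If $C$ is unknown, the algorithm can be run with $\epsilon=1/T$. By Lemma 1, the upper bounds then hold with $1+C_T$ in place of $C$ and $\ln T$ in place of $\Lambda$.

## V. The Dynamic Sparse Recovery Problem

The application in [1] is the elastic net, with $f_t^i(x)=\|y_t^i-A_t^ix\|^2+\lambda\|x\|^2$ and an $\ell_1$ penalty. For bounded data and $\lambda>0$, Assumption 1 holds after rescaling. Up to additive constants, our hard instances also have this form, with $A_t^i=I/2$ and $\lambda=1/4$. Theorem 1 has three consequences.

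First, a factor $\ln(T/C)$ in the tracking error is unavoidable with one-bit links, even for two permanently connected sensors. Removing the penalty reduces the dependence on $T/C$ to $\ln\ln(T/C)$.

Second, real and complex signals behave differently. The complex $\ell_1$ penalty is the case $d=2$ of (1). For real signals the logarithm is paid once, while for complex signals it is paid $s$ times.

Third, a sparser solution does not remove these costs. The instances that force $s\ln\Lambda+\Lambda$ and $sd\Lambda$ have at most one nonzero group in $x_t^\star$ at every time.

## VI. Conclusion

With finite-rate links, a regularizer known to all agents can determine the cost of tracking. We obtained matching bounds for unregularized, lasso and group-lasso problems, and separated polyhedral norms from curved ones. The lower bounds are not claimed for dynamic regret, and the dependence on $N$, $B$ and $L$ was not optimized. Theorem 2 leaves a gap for partially curved norms such as the nuclear norm.

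## Appendix A: Proofs of Lemmas 1–3 and Corollary 1

*Proof of Lemma 1.* Since $1-2\alpha+\alpha^2L^2=\rho^2$, the map $x\mapsto x-\alpha\nabla f(x)$ is $\rho$-Lipschitz for each local loss and for their average. Hence $\|a^i\|\le\rho+\alpha\le2$.

The proximal map is nonexpansive, and $x^\star_{t_k}$ is a fixed point of (2). Therefore

$$
\|y-x_{t_k}^\star\|\le\rho\|\hat x_k-x_{t_k}^\star\|,\qquad
\|y-\hat x_k\|\le2\|\hat x_k-x_{t_k}^\star\|.
$$

Let $e_k=\mathbb E\|\hat x_k-x^\star_{t_k}\|$. Projection onto the unit ball does not increase the distance to a minimizer, so (3) gives

$$
e_{k+1}\le\tfrac{1+\rho}2e_k+5\epsilon+\|x^\star_{t_{k+1}}-x^\star_{t_k}\|.
$$

Since $e_0=\|x_1^\star\|$, summing yields $\sum_ke_k\le\frac2{1-\rho}(C_T+5\epsilon T/H)$. Movement within epochs adds at most $HC_T$ to the error. Thus $\mathbb E\,\mathrm{Err}_T\le H\sum_ke_k+HC_T$. ∎

*Proof of Lemma 2.* We reduce the task to exact queries and then evaluate those queries by hashing.

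**Zero tests.** Suppose the agents hold integer vectors $w^i$. Draw a shared vector $\omega$ with independent uniform entries in $[0,1]$. Agent $i$ publishes $\langle\omega,w^i\rangle\bmod1$, rounded down to a multiple of $1/(16N)$. The answer is "zero" if the published sum lies in $(-1/16,0]$ modulo 1.

If $\sum_iw^i=0$, the answer is always "zero". Otherwise $\langle\omega,\sum_iw^i\rangle$ is uniform modulo 1, and the answer is "zero" with probability at most $1/8$. The test uses $O(1)$ bits for vectors of any length.

**A decision tree.** Consider one sum $v=\sum_iv^i$. For $k\ge0$ put

$$
h_k=2^k\eta/N,\qquad S_k=\sum_i\lfloor v^i/h_k\rfloor,\qquad Z=\lceil3N/\vartheta\rceil .
$$

Then $|h_kS_k-v|\le Nh_k$. Call $k$ *small* if $|S_k|\le Z$ and *large* otherwise, and declare $-1$ large. With $2Z+1$ exact zero queries, one decides whether $k$ is small and, if so, learns $S_k$.

The first $k$ with $h_k\ge V$ is small. Bisection, keeping a large lower endpoint and a small upper endpoint, finds a small $k$ with $k-1$ large. Output $h_kS_k$.

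If $k=0$, the error is at most $\eta$, and the output has magnitude at most $Zh_0\le4\eta/\vartheta$. If $k>0$, then $|v|\ge(Z-N)h_k/2$. This gives $Nh_k\le\vartheta|v|$ and $Zh_k\le3|v|$. The bounds on the magnitude use only the correctness of the "nonzero" answers.

Concatenating the trees for the $M$ sums gives a tree of depth $D=O_\vartheta(M\ln\ln(3+V/\eta))$.

**Evaluation.** Attach an infinite chain of dummy nodes below each leaf, and walk from the root. At each step, check all queries answered "zero" on the current path with a single vector zero test. If the check fails, move up one node. Otherwise test the current query and move to the indicated child, or move down the dummy chain.

Let $\Phi$ be the length of the correct initial part of the path minus the length of the rest. On a correct path, the check passes and the next answer is correct with probability at least $7/8$. An incorrect path contains a false "zero", so the check fails with probability at least $7/8$. In both cases $\Phi$ increases by one with conditional probability at least $7/8$, and otherwise decreases by one.

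After $J=\lceil2D+32\ln(1/\delta)\rceil$ steps, the Azuma–Hoeffding inequality gives $\Phi\ge J/2\ge D$ except with probability $e^{-J/32}\le\delta$. The path then contains the correct leaf. Return the outputs of the leaf on the final path, or zeros if there is none. Property 2 holds because "nonzero" answers are never wrong. ∎

*Proof of Lemma 3.* In screening, each agent lists at most $4/(\alpha\sigma)^2=O(s)$ groups. This takes $O(s\ln(em/s))$ bits. The claims for the direct protocol follow from nonexpansiveness and $\ln n\le\Lambda$.

For the polyhedral protocol, the maps $v\mapsto v\pm(\theta|v|+\epsilon/\sqrt n)$ are increasing, so they commute with maxima and minima. When Sum succeeds, therefore,

$$
|\hat y_j-y_j|\le\theta|y_j-x_j|+\epsilon/\sqrt n\quad\text{for all }j .
$$

Failure adds at most $4\epsilon$ in expectation, which proves (3). The bit counts follow from Lemma 2, with $M=O(s)$ and $V=O(1)$ for (4), and with $M,V=O_g(1)$ in general.

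For the modular protocol, let $R=\|y-x\|$. The vector $u$ is uniform on the sphere of radius $\sqrt nR$, so

$$
\mathbb Eu_j^2=R^2,\qquad \mathbb Eu_j^4\le3R^4,\qquad \Pr(|u_1|<\beta R)\le\beta .
$$

Lemma 2 then gives $\mathbb E\hat r\le6R+18\epsilon$ and $\Pr(\hat r<\beta R)\le2\beta$.

Put $S_j=\sum_i\lfloor u_j^i/h\rfloor$, so that $|hS_j-u_j|\le\beta\hat r$. If $|u_j|\le\hat r/\beta^2$, then $|S_j|<Q/2$ and $\tilde S_j=S_j$. In every case $|\tilde S_j|\le|S_j|$. Hence

$$
\|\hat y-y\|\le\beta\hat r+2\Big(\frac1n\sum_ju_j^2\,\mathbf 1\{|u_j|>\hat r/\beta^2\}\Big)^{1/2}.
$$

The square root never exceeds $R$. On the event $\hat r\ge\beta R$, only coordinates with $|u_j|>R/\beta$ contribute, and $\mathbb E[u_j^2;\,|u_j|>R/\beta]\le3\beta^2R^2$. The expected error is therefore at most

$$
\beta(6R+18\epsilon)+4\beta R+2\sqrt3\,\beta R\le\theta R+\epsilon .
$$

Step 2 uses $O(\ln\Lambda)$ bits and step 3 uses $O(n)$ bits. ∎

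*Proof of Corollary 1.* Each local loss is $(L+1)$-Lipschitz on the unit ball, and $g(x)-g(x_t^\star)\le g(x-x_t^\star)$. In Theorem 2 the last term is at most $\|x-x_t^\star\|/20$.

For (1), screening shows that both the iterates and the fixed point $x_t^\star$ have $O(s)$ nonzero groups. Hence $g(x-x_t^\star)=O(\sigma\sqrt s)\,\|x-x_t^\star\|$. In both cases the regret is $O(\mathrm{Err}_T)$. ∎

## Appendix B: Proof of Lemma 4

Put $\kappa=N/\lfloor N/2\rfloor\le3$. Given $(a,b)$, assign the loss $\frac12\|x-\kappa a\|^2$ to $\lfloor N/2\rfloor$ agents, including agent 1. Assign $\frac12\|x-\kappa b\|^2$ to another $\lfloor N/2\rfloor$ agents, and $\frac12\|x\|^2$ to any remaining agent. Assumption 1 holds, and the minimizer is $p$.

Keep these losses for a block of $H=\lfloor K/N\rfloor+1$ slots. At most $K$ bits are broadcast within the block before its last action. Conditional on the seed and the earlier blocks, the algorithm is therefore a deterministic $K$-bit protocol. Bob simulates the agents holding $b$, and Alice simulates the others. Let $\hat p$ be the average action of agent 1. By convexity, the block contributes at least

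$$
\frac HN\|\hat p-p\| \tag{6}
$$

to $\mathrm{Err}_T$.

Let $\mu=\mathbb E\|p\|$ and use $J=\lceil C/(8\mu)\rceil$ blocks. They fit in the horizon because $JH\le T/8+\epsilon^{-1/4}\le T$. Call a block *live* if the norms of the earlier targets sum to at most $C/4$. In each live block draw a fresh input from the hard distribution. At all other times use $a=b=0$.

This sequence is independent of the seed, and $C_T\le2(C/4+1/4)\le C$. Since $(J-1)\mu\le C/8$, Markov's inequality shows that each block is live with probability at least $1/2$. By (6),

$$
\mathbb E\,\mathrm{Err}_T\ge\frac J2\cdot\frac HN\cdot\frac\mu8\ge\frac{(K+1)C}{128N^2}.
$$

Some fixed loss sequence attains at least this expectation. ∎

## Appendix C: Proof of Lemma 5

Let $\Pi$ be the transcript of a test with $k\le sw/20$ bits. Expectations and mutual informations (in nats) are taken under $P_0$.

**Information per coordinate.** Put $W_j=(a_{<j},b_{>j})$ and

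$$
I_j=I(\Pi;a_j\mid b_j,W_j)+I(\Pi;b_j\mid a_j,W_j).
$$

Given $(b_j,W_j)$, the variables $a_j$ and $b_{<j}$ are independent. The first term is therefore at most $I(\Pi;a_j\mid a_{<j},b)$. Likewise, the second is at most $I(\Pi;b_j\mid a,b_{>j})$. The chain rule gives

$$
\frac1s\sum_jI_j\le\frac{2k}s\le\frac w{10}. \tag{7}
$$

Fix $j$, and let $P_{1,j}$ be $P_1$ with special index $j$. Given $W_j$, the variables $a_{>j}$, $b_{<j}$ and $(a_j,b_j)$ are independent. By the rectangle property,

$$
\Pr(\Pi=\pi\mid W_j,a_j,b_j)=u_\pi(a_j)\,v_\pi(b_j).
$$

Here $u_\pi$ and $v_\pi$ take values in $[0,1]$, depend on $W_j$, and are the same under $P_0$ and $P_{1,j}$. Set them to zero outside $\mathcal B$ and $2\mathcal B$, respectively.

**Grouping by scale.** Holding $W_j$ fixed, define $\bar v_\pi(a_j)=\mathbb E[v_\pi(b_j)\mid a_j]$ and $\bar u_\pi(b_j)=\mathbb E[u_\pi(a_j)\mid b_j]$. Put

$$
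X_\pi(a_j)=\ln\frac{u_\pi(a_j)}{\bar v_\pi(a_j)},\qquad
Y_\pi(b_j)=\ln\frac{\bar u_\pi(b_j)}{v_\pi(b_j)} .
$$

Both are finite almost surely at $\pi=\Pi$. Their difference is $\ln(u_\Pi/\bar u_\Pi)+\ln(v_\Pi/\bar v_\Pi)$. These two terms are log-likelihood ratios whose means are the two terms of $I_j$. The negative part of a log-likelihood ratio has mean at most $1/e$, so

$$
\mathbb E|X_\Pi-Y_\Pi|\le I_j+2 .
$$

Partition the real line into cells of length $w$. Averaging over the offset shows that, for some offset, $X_\Pi$ and $Y_\Pi$ lie in different cells with probability at most $(I_j+2)/w$. Fix this offset.

Let $\mathcal H\subset2\mathcal B$ be the set where the density of $b_j$ is at least $(10\cdot2^d|\mathcal B|)^{-1}$. Then $P_0(b_j\notin\mathcal H)\le1/10$. For each cell $c$, define

$$
u_{\pi c}=u_\pi\mathbf 1\{X_\pi\in c\},\qquad
v_{\pi c}=v_\pi\mathbf 1\{Y_\pi\in c\}\mathbf 1_{\mathcal H},
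$$

with value zero where the logarithm is undefined. If $c=[t,t+w)$, then $u_\pi\le e^{t+w}\bar v_\pi$ and $v_\pi\le e^{-t}\bar u_\pi$ on the respective supports. With Lebesgue $L^2$ norms, this gives

$$
\frac{\|u_{\pi c}\|_2^2}{|\mathcal B|}\le e^{t+w}P_0(\Pi=\pi,\,X_\Pi\in c\mid W_j),
$$

$$
\frac{\|v_{\pi c}\|_2^2}{|\mathcal B|}\le10\cdot2^de^{-t}P_0(\Pi=\pi,\,Y_\Pi\in c\mid W_j).
$$

**Changing the measure.** Define

$$
\Gamma_\nu(u,v)=\frac1{|\mathcal B|}\iint u(x)\,v(z-x)\,dx\,\nu(dz).
$$

Plancherel's theorem gives $|\Gamma_\zeta(u,v)|\le e^{-w}\|u\|_2\|v\|_2/|\mathcal B|$. The two norm bounds and the Cauchy–Schwarz inequality yield

$$
\sum_{\pi,c}|\Gamma_\zeta(u_{\pi c},v_{\pi c})|\le\sqrt{10\cdot2^de^{-w}}\le\tfrac1{10}.
$$

Also $\sum_{\pi,c}u_{\pi c}(x)v_{\pi c}(x')\le\mathbf 1_{\mathcal B}(x)$ for all $x,x'$. The corresponding sum for $\zeta'$ is therefore at most $\|\zeta'\|_1\le1/10$.

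Sum over all cells and all transcripts with verdict no, and average over $W_j$:

$$
P_{1,j}(\text{no})
\ge\mathbb E\sum\Gamma_{\nu_1}(u_{\pi c},v_{\pi c})
\ge\mathbb E\sum\Gamma_{\nu_0}(u_{\pi c},v_{\pi c})-\tfrac2{10}
\ge P_0(\text{no})-\frac{I_j+2}w-\tfrac3{10}.
$$

Averaging over $j$, and using (7) and $w\ge20$, gives $P_1(\text{no})\ge P_0(\text{no})-1/2$. ∎

## Appendix D: Proofs of Theorems 1 and 2

All upper bounds follow from Lemmas 1 and 3. For the lower bounds, put $\Delta=\sqrt\epsilon$. Every $K$ below is at most $n\Lambda$, so Lemma 4 applies.

**Step 1: Describing the target.** Consider $g=0$, for which we take $s=n$ and $\sigma=0$, or the $\ell_1$ penalty.

There is a set $\mathcal U$ of $s$-sparse unit vectors with pairwise distances at least $1/2$ and $\ln|\mathcal U|=\Omega(s\ln(en/s))$. For $s\le n/4$ this is the constant-weight Gilbert–Varshamov bound [23, Lemma 4.10]. For larger $s$ use weight $\lfloor n/4\rfloor$, and for $n<4$ use two opposite coordinate vectors. Let

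$$
\mathcal P=\{2^k\Delta u:\ u\in\mathcal U,\ 0\le k\le\lfloor\Lambda/4\rfloor\}.
$$

The open balls of radius $\|p\|/4$ about the points $p\in\mathcal P$ are disjoint. Each $p$ is the target of the admissible input $a=0$, $b=p+\sigma\operatorname{sign}(p)$.

Choose $p$ uniformly from $\mathcal P$. Keep its input with probability $\Delta/\|p\|$, and otherwise use $(0,0)$. Then $\mathbb E\|p\|=\Delta$.

Alice has at most $2^K$ possible outputs. If $2^{K+1}\le|\mathcal P|$, they miss at least half of the balls, so her expected error is at least $\Delta/8$. Lemma 4 gives

$$
\mathsf E^{\rm r}=\Omega\big(C(s\ln(en/s)+\ln\Lambda)\big). \tag{8}
$$

**Step 2: From tests to hard distributions.** Suppose that $p=0$ under $P_0$ and $\Delta\le\|p\|\le1/4$ under $P_1$. Suppose also that, for some $\lambda\in[2\epsilon^{1/4},1]$, every $(K+1)$-bit test satisfies

$$
P_0(\text{yes})+\lambda P_1(\text{no})\ge\lambda/2. \tag{9}
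$$

With probability $1/2$, sample from $P_0$. Otherwise sample from $P_1$, keep the sample with probability $\lambda\Delta/\|p\|$, and use $(0,0)$ if it is not kept. Then $\mathbb E\|p\|=\lambda\Delta/2\ge\epsilon^{3/4}$.

Given a $K$-bit protocol, let Alice announce yes when $\|\hat p\|\ge\Delta/2$. Her expected error is at least

$$
\frac\Delta4\big(P_0(\text{yes})+\lambda P_1(\text{no})\big)\ge\frac{\mathbb E\|p\|}4 .
$$

Thus (9) implies $\mathsf E^{\rm r}=\Omega((K+1)C)$.

**Step 3: The term $\Lambda$.** Choose a unit vector $\mathbf e$ and $\varrho\in[\epsilon^{1/100},1/20]$ such that $\operatorname{dist}(t\mathbf e,\mathcal D)=(|t|-\varrho)_+$ for all real $t$. For the $\ell_1$ penalty, take a coordinate vector and $\varrho=\sigma$. In Theorem 2, let $\varrho\mathbf e$ be a point of $\mathcal D$ of largest norm.

For $u,u'\in[0,\varrho]$, consider the input $a=u\mathbf e$, $b=(\varrho+\Delta-u')\mathbf e$. Under $P_1$, let $u=u'$ be uniform, so that $\|p\|=\Delta$. Under $P_0$, let $(u,u')$ be uniform subject to $u'\ge u+\Delta$, so that $p=0$.

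Take $\lambda=2\epsilon^{1/4}$ and a test of $k=\lceil\Lambda/10\rceil$ bits. If $P_1(\text{no})\ge1/2$, then (9) holds.

Otherwise let $u,u'$ be independent and uniform. By the Cauchy–Schwarz inequality, the inputs indexed by $(u,u)$ and $(u',u')$ have the same yes-transcript with probability at least $2^{-k-2}$. The rectangle property then gives that transcript on $(u,u')$ too. This event is symmetric in $u,u'$, and $\Pr(|u-u'|<\Delta)\le2\Delta/\varrho$. Hence

$$
P_0(\text{yes})\ge2^{-k-3}-\Delta/\varrho\ge\lambda .
$$

So (9) holds in both cases, and $\mathsf E^{\rm r}=\Omega(C\Lambda)$.

**Step 4: Flat boundaries.** For the penalty (1), we apply Lemma 5 to the first $s$ groups, with $\mathcal B$ of radius $2\sigma$ and all other groups zero. The inputs are admissible because $4\sigma\sqrt s\le1/5$.

Let $d=1$, and let $\tau$ have density $1/(\tau\ln(\sigma/\Delta))$ on $[\Delta,\sigma]$. Take $\nu_0$ and $\nu_1$ to be the laws of $\sigma-\tau$ and $\sigma+\tau$. Then $p=0$ under $P_0$, and $\Delta\le\|p\|\le\sigma$ under $P_1$.

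Since $0\le\int_0^x\frac{\sin t}t\,dt\le2$ for $x\ge0$,

$$
|\hat\nu_1(\xi)-\hat\nu_0(\xi)|
=\frac2{\ln(\sigma/\Delta)}\Big|\int_\Delta^\sigma\frac{\sin\xi\tau}\tau\,d\tau\Big|
\le\frac9\Lambda .
$$

Thus (5) holds with $\zeta'=0$ and $w=\ln(\Lambda/9)$. Lemma 5 and Step 2, with $\lambda=1$, give $\mathsf E^{\rm r}=\Omega(Cs\ln\Lambda)$.

Together with (8) and Step 3, this proves the randomized bounds in parts 1 and 2 of Theorem 1.

**Step 5: Curved boundaries.** Put $F=\epsilon^{-1/4}$. Let $\mathcal B_1,\mathcal B_2\subset\mathbb R^d$ be the centered balls of radii $(d+1)F$ and $dF$. Define the de la Vallée Poussin kernel $\phi$ by

$$
\hat\phi=|\mathcal B_2|^{-1}\,\mathbf 1_{\mathcal B_1}*\mathbf 1_{\mathcal B_2}.
$$

Then $0\le\hat\phi\le1$, and $\hat\phi(\xi)=1$ for $\|\xi\|\le F$. The kernel is a multiple of the product of the inverse transforms of the two indicators. The product rule, the Cauchy–Schwarz inequality and Plancherel's theorem bound the $L^1$ norm of each unit directional derivative of $\phi$ by

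$$
(2d+1)F\sqrt{|\mathcal B_1|/|\mathcal B_2|}\le5dF .
$$

Suppose that $\nu_0$ and $\nu_1$ can be coupled within distance $2\Delta$. Set $\zeta'=(\nu_1-\nu_0)*\phi$ and $\zeta=\nu_1-\nu_0-\zeta'$. Then

$$
\|\zeta'\|_1\le10dF\Delta\le\tfrac1{10},\qquad
\sup_\xi|\hat\zeta(\xi)|\le\sup_{\|\xi\|\ge F}\big(|\hat\nu_0(\xi)|+|\hat\nu_1(\xi)|\big). \tag{10}
$$

*Group penalties.* For $d\ge2$, take $\nu_0$ and $\nu_1$ uniform on the spheres of radii $\sigma$ and $\sigma+\Delta$. The target has norm $0$ under $P_0$ and $\Delta$ under $P_1$.

At a frequency of norm $t$, the transform of the uniform measure on the unit sphere is $\Gamma(d/2)(2/t)^{d/2-1}J_{d/2-1}(t)$, in terms of the gamma and Bessel functions. For $t\ge d$ its modulus is at most $(d/t)^{d/6}$. For $d\ge3$ this follows from $\Gamma(d/2)\le(d/2)^{d/2-1}$ and $|J_{d/2-1}|\le1$. For $d=2$ it follows from $|J_0(t)|\le t^{-1/2}$.

Since $d/\sigma\le\epsilon^{-1/20}$, (10) gives $\sup|\hat\zeta|\le2\epsilon^{d/30}\le\epsilon^{d/40}$. Lemma 5 applies with $w=d\Lambda/40$, and Step 2 gives $\mathsf E^{\rm r}=\Omega(Csd\Lambda)$. Since $\mathsf E^{\rm d}\ge\mathsf E^{\rm r}$, part 3 of Theorem 1 follows.

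*General norms.* We use Littman's theorem [22]. It states that a smooth, compactly supported density on a $C^\infty$ hypersurface with at least $r$ nonzero principal curvatures at each point has Fourier transform bounded by a constant times $\|\xi\|^{-r/2}$.

Choose such a probability measure $\nu_0$ on the boundary of $\mathcal D$. Make its support so small that all outer unit normals there have inner product at least $1/2$ with a fixed unit vector $\mathbf e$. Let $\nu_1$ be its translate by $2\Delta\mathbf e$. The support of $\nu_1$ is then at distance between $\Delta$ and $2\Delta$ from $\mathcal D$.

For large $\Lambda$, (10) gives (5) with $d=n$ and $w=r\Lambda/10$. Apply Lemma 5 with $s=1$ and $\mathcal B$ of radius $1/10$. Step 2 gives $\mathsf E^{\rm r}=\Omega(Cr\Lambda)$. With Step 3, this proves Theorem 2.

**Step 6: Deterministic algorithms.** For $g=0$, put $k=n$ and $z_0=0$. For the $\ell_1$ penalty, put $k=s$, and let $z_0$ have entries $\sigma$ in its first $s$ coordinates and zeros elsewhere.

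In the span of the first $k$ coordinates, the ball of radius $1/8$ contains a $2\Delta$-separated set $\mathcal V$ with at least $(16\Delta)^{-k}$ points. Take $K=\lfloor k\Lambda/2\rfloor$, so that $2^K<|\mathcal V|$, and use the blocks of Appendix B.

In any block, two inputs $(v,z_0-v)$ and $(v',z_0-v')$ with distinct $v,v'\in\mathcal V$ have the same transcript. Order them so that $\|(v-v')_+\|\ge\Delta$. By the rectangle property, Alice gives the same output on $(v,z_0-v)$ and $(v,z_0-v')$.

The first of these has target zero. The second has a target $p$ with $\Delta\le\|p\|\le1/4$. On one of them her error is at least $\|p\|/2$. Use that input for the block, and record the charge $\|p\|$ in either case.

Continue until the total charge exceeds $C/4$, and use $(0,0)$ afterwards. This takes at most $C/(4\Delta)+1$ blocks, which fit in the horizon, and the path length is at most $C$. The algorithm is deterministic, so the whole sequence can be fixed in advance. By (6),

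$$
\mathrm{Err}_T\ge\frac{HC}{8N}=\Omega(Ck\Lambda).
$$

This completes the proof of Theorem 1. ∎

## References

[1] R. Dixit, A. S. Bedi, and K. Rajawat, "Online learning over dynamic graphs via distributed proximal gradient algorithm," arXiv:1905.07018, 2019.

[2] N. Eshraghi and B. Liang, "Improving dynamic regret in distributed online mirror descent using primal and dual information," arXiv:2112.03504, 2021.

[3] S. M. Fosson, "Centralized and distributed online learning for sparse time-varying optimization," *IEEE Trans. Autom. Control*, 2021.

[4] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, 1987.

[5] S. Vempala, R. Wang, and D. Woodruff, "The communication complexity of optimization," *SODA*, 2020.

[6] S. Magnússon, H. Shokri-Ghadikolaei, and N. Li, "On maintaining linear convergence of distributed learning and optimization under limited communication," *IEEE Trans. Signal Process.*, 2020.

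[7] "Online distributed optimization with limited communication data rate, Part I: Two-parameter asymptotic zero-error encoding and decoding," arXiv:2612.40233.

[8] S. Yang, D.-Y. Li, and L. Zhang, "Distributed online convex optimization with compressed communication: Optimal regret and applications," arXiv:2604.09276, 2026.

[9] Shashank S, M. Chakraborty, and S. Kar, "Communication-efficient distributed sketching for sparse linear regression," arXiv:2611.38558, 2026.

[10] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, 1979.

[11] P. Davies et al., "New bounds for distributed mean estimation and variance reduction," *ICLR*, 2021.

[12] N. Nisan, "The communication complexity of threshold gates," in *Combinatorics, Paul Erdős is Eighty*, 1993.

[13] E. Viola, "The communication complexity of addition," *Combinatorica*, 2015.

[14] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with noisy information," *SIAM J. Comput.*, 1994.

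[15] N. Harms and A. Riazanov, "Better boosting of communication oracles, or not," *FSTTCS*, 2024.

[16] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, 2004.

[17] B. Barak, M. Braverman, X. Chen, and A. Rao, "How to compress interactive communication," *SIAM J. Comput.*, 2013.

[18] M. Braverman and O. Weinstein, "A discrepancy lower bound for information complexity," *Algorithmica*, 2016.

[19] H. Hatami, K. Hosseini, and S. Lovett, "Sign rank vs discrepancy," *CCC*, 2020.

[20] A. Chakrabarti and O. Regev, "An optimal lower bound on the communication complexity of gap-Hamming-distance," *SIAM J. Comput.*, 2012.

[21] S. Ovchinnikov, "Max-min representation of piecewise linear functions," *Beiträge Algebra Geom.*, 2002.

[22] W. Littman, "Fourier transforms of surface-carried measures and differentiability of surface averages," *Bull. Amer. Math. Soc.*, 1963.

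[23] P. Massart, *Concentration Inequalities and Model Selection*. Springer, 2007.
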